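# Lossless Convexification of Slew Rate and Pointing Constraints of the Maximum Divert Soft Landing Problem With a Given Throttle Schedule

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lossless convexification solves the planetary soft landing problem for a vehicle that can redirect its thrust instantly. When the vehicle turns at a bounded rate, the thrust direction becomes a state on a sphere, and relaxing its histories to a convex set is no longer lossless. This paper gives a semidefinite relaxation for a slew rate bound, a pointing constraint of any half-angle, and convex constraints on altitude and sink rate, all of which may be active on intervals. We assume three-dimensional flight in uniform gravity over a nonrotating planet, no constraints on the horizontal path, and an initial attitude that is upright or free in azimuth. The relaxation is convex for each throttle schedule; the choice of schedule is not convexified. We prove that it is lossless for the maximum divert problem, for every initial velocity and every divert direction. For pinpoint landing it is lossless when the unpowered ground track lies on a ray from the target, which includes every divert from vertical flight. From any other initial state it gives the exact minimum fuel, unless scaling up the horizontal offset and velocity would save fuel. An example shows that this exception cannot be removed.

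*Index Terms*—Attitude constraints, lossless convexification, optimal control, planetary soft landing, semidefinite programming, Sturm oscillation.

## I. INTRODUCTION

In powered descent, a lander uses its engine to come to rest on the surface of a planet. Its guidance system must determine how far it can divert and how much fuel it needs to reach a given site. Both are nonconvex optimal control problems, and both call for globally valid answers, since a method that stops at a local solution may reject a site that is within reach.

Açıkmeşe, Carson, and Blackmore [1], building on [2], [3], showed that a lower thrust bound and a thrust pointing constraint can be convexified without loss. Their vehicle is a point mass whose thrust direction may jump. They justify this model by the high bandwidth of attitude control and leave the explicit treatment of attitude motion to future work.

The most basic restriction on attitude motion is a bound on the slew rate, and it already changes the nature of the problem. The proof in [1] maximizes a Hamiltonian at each instant and finds the maximum at an extreme point. Under a slew rate bound, the thrust direction cannot be chosen instant by instant. A vehicle that reverses its lateral thrust must pass through intermediate directions and then cancel the drift that they cause. Section IV gives an example in which every convex enlargement of the set of direction histories overestimates the divert distance by a factor of at least $2/\sqrt3$.

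The main contribution of this paper is a relaxation that remains exact in this situation. Its variables are the inner products of the position, the velocity, the thrust direction, and the vertical. For a given throttle schedule they satisfy linear dynamics and one $5\times5$ linear matrix inequality. For the model of Section II we prove the following.

1) The relaxation of the maximum divert problem is always lossless. No condition on costates, normality, or active constraints is needed.
2) The relaxation of the pinpoint problem is lossless if the unpowered ground track lies on a ray from the target.
3) For any other initial state, the relaxation gives the exact minimum fuel unless a proportionally larger horizontal offset and velocity would need less fuel.

These results fall short of a convex formulation of the full rigid-body problem. The model has no torque limit, planetary rotation, or glide slope constraint, and it leaves the azimuth of any initial tilt free. The results hold for any family of throttle schedules, but the schedule must be found by an outer search. For a fixed-thrust engine this is a search over the flight time alone.

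Lossless convexification has been extended to active linear state constraints [4], maximum divert [5], fixed final time [6], and discrete time [7]; see the tutorial [8]. In these results the nonconvex constraints act on a control that may jump. Landing with attitude motion is usually treated by successive convexification [8], [9], whose guarantees are local. Condat [10] proposed semidefinite relaxations for smooth signals of unit vectors and observed tightness in experiments. Graesdal et al. [11] interpret a semidefinite relaxation of motion planning as planning in a space of higher dimension. We know of no published exactness theorem that combines a slew rate bound and a pointing constraint with terminal conditions on both position and velocity.

Our proof has two steps. The first shows that every relaxed solution is a trajectory of the same lander in four dimensions. It adapts the covariance representation and feedback recovery of linear-quadratic control [12]–[14], with the coordinates of space in place of random samples. A discrete analog is the realizability of graphs of small treewidth [15].

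The second step, which is the new one, removes the fourth dimension. If that dimension were needed, a Sturm–Liouville operator with a rank-two perturbation would have a three-dimensional kernel. An oscillation argument shows that this forces a specific sign pattern on the multiplier of the boundary conditions, and we arrange that this pattern cannot occur. Three familiar ideas enter this step: perturbing in an unused dimension [16], bounding the dimension of a curve by the order of its Euler–Lagrange equation, as for elasticae [17], and bounding a kernel through nodal domains [18]. None of the cited results is assumed in the proofs.

### A. Notation

The Euclidean norm is $\|\cdot\|$. For symmetric matrices, $\succeq$ and $\succ$ denote the semidefinite and definite orders, $\langle S,D\rangle=\operatorname{tr}(SD)$, and distances are taken in this inner product. The Gram matrix of a list of vectors is the matrix of their inner products. $H^1$ is the space of absolutely continuous functions on $[0,t_f]$ with square integrable derivative. Integrals without limits are over $[0,t_f]$. Relations that involve a merely measurable function hold almost everywhere.

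## II. PLANETARY LANDING WITH SLEW RATE AND POINTING CONSTRAINTS

Place the origin at the touchdown point. Let $\hat n\in\mathbb R^3$ be the upward unit vector and $-g\hat n$ the gravity. Write the position as $r=h\hat n+x$, where $h$ is the altitude and $x$ lies in the horizontal plane.

A *throttle schedule* consists of a flight time $t_f>0$ and a measurable thrust magnitude $\Gamma$ such that

$$0<\rho_1\le\Gamma(t)\le\rho_2,\qquad \alpha\int\Gamma\,dt\le m_f<m_0 .$$

Here $m_0$ is the initial mass, $m_f$ is the available fuel, and $\alpha>0$ is the fuel consumption constant. The schedule determines the mass, and hence the thrust acceleration, without approximation:

$$\sigma(t)=\frac{\Gamma(t)}{m_0-\alpha\int_0^t\Gamma(s)\,ds}. \tag{1}$$

The function $\sigma$ is bounded and positive. Let $\mathcal T$ be any nonempty set of schedules. For example, $\mathcal T$ may contain one schedule, all schedules, or the max–min–max schedules familiar from the point-mass problem [19].

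The engine is fixed to the body and thrusts along a Lipschitz continuous direction $e(t)\in\mathbb R^3$. The dynamics and constraints are

$$\dot r=v,\qquad \dot v=\sigma e-g\hat n,\qquad \dot e=w, \tag{2}$$

$$\|e\|=1,\qquad \|w\|\le\Omega,\qquad \hat n^Te(t)\ge\cos\theta(t)\quad\forall t, \tag{3}$$

$$(h(t),\dot h(t))\in Y(t)\quad\forall t, \tag{4}$$

$$r(0)=r_0,\qquad v(0)=v_0,\qquad r(t_f)=v(t_f)=0. \tag{5}$$

The half-angles $\theta(t)\in[0,\pi]$ and the convex sets $Y(t)\subseteq\mathbb R^2$ are arbitrary and may also depend on $t_f$. Setting $\theta(0)=0$ or $\theta(t_f)=0$ requires an upright attitude at ignition or touchdown. Constraint (4) can forbid subsurface flight and bound the sink rate.

A body with angular velocity $\omega$ has $\|\dot e\|\le\|\omega\|$, and $\omega=e\times\dot e$ gives equality. Thus (3) describes exactly the thrust directions of a vehicle with free roll angle and angular speed at most $\Omega$.

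Write $r_0=h_0\hat n+x_0$ and $v_0=\dot h_0\hat n+\dot x_0$. The numbers $h_0$ and $\dot h_0$ are fixed throughout. The horizontal displacement from ignition to touchdown is $-x_0$.

*Problem 1 (Nonconvex Maximum Divert Problem):* Given $\dot x_0$ and a horizontal unit vector $d$, maximize $-d^Tx_0$ over $x_0$, schedules in $\mathcal T$, and trajectories satisfying (2)–(5).

*Problem 2 (Nonconvex Minimum Fuel Problem):* Given $x_0$ and $\dot x_0$, minimize $\alpha\int\Gamma\,dt$ over schedules in $\mathcal T$ and trajectories satisfying (2)–(5).

*Remark 1:* The glide slope and total speed constraints of [1] are not imposed. An optimal trajectory that satisfies them remains optimal when they are added. The main theorem of [1] likewise assumes that they are inactive.

## III. LOSSLESS CONVEXIFICATION

Let $X=[\,r\ \ v\ \ e\ \ \hat n\,]$. Then (2) reads $\dot X=XA^T+wB^T$, where

$$A=\begin{bmatrix}0&1&0&0\\0&0&\sigma&-g\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\\0\end{bmatrix}.$$

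For any trajectory satisfying (2)–(5), the quantities $G=X^TX$, $p=X^Tw$, and $J=\|w\|^2$ satisfy

$$\dot G=AG+GA^T+Bp^T+pB^T,\qquad \begin{bmatrix}G&p\\p^T&J\end{bmatrix}\succeq0, \tag{6}$$

$$G_{33}=1,\qquad J\le\Omega^2,\qquad G_{34}(t)\ge\cos\theta(t),\qquad (G_{14}(t),G_{24}(t))\in Y(t), \tag{7}$$

$$\begin{gathered}G_{12}(0)=r_0^Tv_0,\quad G_{22}(0)=\|v_0\|^2,\quad G_{14}(0)=h_0,\quad G_{24}(0)=\dot h_0,\\ G_{44}(0)=1,\qquad G_{11}(t_f)=G_{22}(t_f)=0,\end{gathered} \tag{8}$$

$$G_{11}(0)=\|r_0\|^2. \tag{9}$$

We now treat $(G,p,J)$ as the unknowns, with $G$ absolutely continuous and $p,J$ measurable. The last two conditions in (7) are imposed for all $t$. No rank constraint is imposed.

*Problem 3 (Relaxed Maximum Divert Problem):* Maximize $-d^Tx_0$ over $x_0$, schedules in $\mathcal T$, and $(G,p,J)$, subject to (6)–(8) and $G_{11}(0)\ge\|r_0\|^2$.

*Problem 4 (Relaxed Minimum Fuel Problem):* Minimize $\alpha\int\Gamma\,dt$ over schedules in $\mathcal T$ and $(G,p,J)$, subject to (6)–(9).

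For each schedule, Problem 3 is a convex optimal control problem and Problem 4 is a convex feasibility problem.

*Definition 1:* For a fixed schedule, $\mathcal F(x_0,\dot x_0)$ is the set of trajectories satisfying (2)–(5), and $\mathcal F_r(x_0,\dot x_0)$ is the set of triples satisfying (6)–(9).

We have seen that every element of $\mathcal F$ gives an element of $\mathcal F_r$. The next lemma reverses this in a space with as many dimensions as $X$ has columns.

*Lemma 1:* Let $A(t)\in\mathbb R^{n\times n}$ be bounded and measurable, and let $B\in\mathbb R^n$. Suppose that $(G,p,J)$ satisfies (6) and that $J$ is integrable. Then there are an absolutely continuous $X(t)\in\mathbb R^{n\times n}$ and a measurable $w(t)\in\mathbb R^n$ such that

$$\dot X=XA^T+wB^T,\qquad X^TX=G,\qquad \|w\|^2\le J .$$

*Proof:* Let $\dot\Phi=A\Phi$ with $\Phi(0)=I$. For $\epsilon>0$, the matrix $G_\epsilon=G+\epsilon\Phi\Phi^T$ is positive definite, and $(G_\epsilon,p,J)$ satisfies (6). Since $pp^T\preceq JG$, the gain $k_\epsilon=G_\epsilon^{-1}p$ is square integrable. Define $X_\epsilon$ by

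$$\dot X_\epsilon=X_\epsilon A^T+w_\epsilon B^T,\qquad w_\epsilon=X_\epsilon k_\epsilon,\qquad X_\epsilon(0)=G_\epsilon(0)^{1/2}. \tag{10}$$

Both $X_\epsilon^TX_\epsilon$ and $G_\epsilon$ solve the linear equation

$$\dot Z=(A+Bk_\epsilon^T)Z+Z(A+Bk_\epsilon^T)^T$$

with the same initial value, so they coincide. The Schur complement then gives $\|w_\epsilon\|^2=p^TG_\epsilon^{-1}p\le J$.

Hence $X_\epsilon$ is bounded in $H^1$ as $\epsilon\to0$. Along a sequence, $X_\epsilon\to X$ uniformly and $w_\epsilon\to w$ weakly in $L^2$. The limit satisfies the differential equation and $X^TX=G$. It satisfies $\|w\|^2\le J$ because this inequality defines a closed convex subset of $L^2$. ∎

With $n=4$, a relaxed solution therefore describes a lander with three horizontal dimensions. The following theorem brings it back to two. Let

$$x_1=x_0+t_f\dot x_0$$

be the horizontal position that the lander would reach at time $t_f$ without thrust.

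*Theorem 1:* Fix a schedule and let $(G,p,J)\in\mathcal F_r(x_0,\dot x_0)$. Then there are horizontal vectors $x_0',\dot x_0'$ and a trajectory in $\mathcal F(x_0',\dot x_0')$ such that

$$h=G_{14},\qquad \hat n^Te=G_{34},\qquad \|\dot e\|^2\le J. \tag{11}$$

Moreover, any one of the following can be required.

(a) $\dot x_0'=\dot x_0$, $\ \dot x_0^Tx_0'=\dot x_0^Tx_0$, and $\|x_0'\|\ge\|x_0\|$.

(b) $(x_0',\dot x_0')=\lambda(x_0,\dot x_0)$ for some $\lambda\ge1$.

(c) $(x_0',\dot x_0')=(x_0,\dot x_0)$, provided that

$$x_0^Tx_1=\|x_0\|\,\|x_1\|. \tag{12}$$

*Proof:* The argument rests on Lemmas 2 and 3 of the Appendix.

Lemma 1 gives $X=[\,\tilde r\ \ \tilde v\ \ \tilde e\ \ \nu\,]$ with columns in $\mathbb R^4$. The last column $\nu$ is a constant unit vector, and $\tilde r(t_f)=\tilde v(t_f)=0$ by (8). Decompose

$$\tilde r=h\nu+\tilde x,\qquad \tilde e=c\,\nu+\tilde f,$$

with $\tilde x$ and $\tilde f$ in $\nu^\perp\cong\mathbb R^3$. Then $h=G_{14}$, $\dot h=G_{24}$, $c=G_{34}$, and

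$$\ddot h=\sigma c-g,\qquad \ddot{\tilde x}=\sigma\tilde f,\qquad c^2+\|\tilde f\|^2=G_{33},\qquad \|\dot{\tilde f}\|^2\le j:=J-\dot c^{\,2}.$$

For a curve $f$ in any Euclidean space, let $\Lambda(f)$ be the Gram matrix of the two vectors $\int(t_f-t)\sigma f\,dt$ and $\int t\sigma f\,dt$. If $\ddot x=\sigma f$ and $x(t_f)=\dot x(t_f)=0$, then

$$\int(t_f-t)\sigma f\,dt=-\bigl(x(0)+t_f\dot x(0)\bigr),\qquad \int t\sigma f\,dt=x(0). \tag{13}$$

By (8) and (9), the pair $(\tilde x(0),\dot{\tilde x}(0))$ has the same Gram matrix as $(x_0,\dot x_0)$. Therefore

$$\Lambda(\tilde f)=\begin{bmatrix}\|x_1\|^2&-x_0^Tx_1\\-x_0^Tx_1&\|x_0\|^2\end{bmatrix}.$$

Let $D$ be any matrix of the form

$$D=D_0-\delta\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad D_0\succeq0,\quad\delta\ge0,\quad(D_0,\delta)\ne0. \tag{14}$$

Lemma 3 gives a curve $f$ in the horizontal plane of $\mathbb R^3$ and a number $s\ge0$ such that

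$$\|f\|=\|\tilde f\|,\qquad \|\dot f\|^2\le j,\qquad \Lambda(f)=\Lambda(\tilde f)+sD .$$

Solve $\ddot x=\sigma f$ backward from $x(t_f)=\dot x(t_f)=0$, and put $r=h\hat n+x$ and $e=c\hat n+f$. Then (11) holds and $\|e\|^2=G_{33}$. By (7) and (8), this trajectory belongs to $\mathcal F(x_0',\dot x_0')$, where $x_0'=x(0)$ and $\dot x_0'=\dot x(0)$.

Put $x_1'=x_0'+t_f\dot x_0'$. We may apply any rotation or reflection of the horizontal plane to the trajectory. It therefore suffices to check (a)–(c) for the Gram matrix of $(x_0',\dot x_0')$.

For (a), take $D=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$. In passing to the primed vectors, $\|x_0\|^2$, $\|x_1\|^2$, and $x_0^Tx_1$ all increase by $s$. Hence $\|x_1-x_0\|^2$ and $x_0^T(x_1-x_0)$ do not change, which gives (a).

For (c), take $D_0=0$ and $\delta=1$. Then $\|x_0'\|=\|x_0\|$, $\|x_1'\|=\|x_1\|$, and $x_0'^Tx_1'=x_0^Tx_1+s$. Under (12), the Cauchy–Schwarz inequality forces $s=0$.

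For (b), take $D=\Lambda(\tilde f)$ and $\lambda=\sqrt{1+s}$ if $\Lambda(\tilde f)\neq0$. Otherwise $x_0=\dot x_0=0$, and (c) applies. ∎

Part (a) preserves the initial velocity and the downrange distance and can only increase the crossrange distance. Condition (12) says that the unpowered ground track lies on a ray from the target. It holds for every $t_f$ when $\dot x_0=0$, so it covers diverts from vertical descent and hops from rest. It also holds when the lander heads straight for the target but would not pass over it by time $t_f$.

Let $F(\lambda)$ be the optimal value of Problem 2 for the horizontal data $\lambda(x_0,\dot x_0)$, with $F(\lambda)=+\infty$ when that problem is infeasible.

*Theorem 2:* The following hold for every set of schedules $\mathcal T$.

1) Problems 1 and 3 have the same optimal value. Every optimal solution of Problem 3 yields an optimal solution of Problem 1 that has the same schedule and satisfies (11).
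2) The optimal value of Problem 4 lies between $\inf_{\lambda\ge1}F(\lambda)$ and $F(1)$. In particular, it equals that of Problem 2 if $F(\lambda)\ge F(1)$ for all $\lambda>1$.
3) An optimal solution of Problem 4 yields an optimal solution of Problem 2 that has the same schedule and satisfies (11), in each of these cases:
   - (i) condition (12) holds for its flight time;
   - (ii) $F(\lambda)>F(1)$ for all $\lambda>1$;
   - (iii) for its schedule, $\mathcal F_r(\lambda x_0,\lambda\dot x_0)$ is empty for all $\lambda>1$.

*Proof:* Problems 3 and 4 are relaxations, so it suffices to match relaxed solutions by true trajectories.

For 1), take a feasible point of Problem 3. Add to $x_0$ a horizontal vector orthogonal to $\dot x_0$, chosen so that (9) holds. This preserves (8) and does not decrease $\|x_0\|$. Theorem 1(a) now gives a trajectory in $\mathcal F(x_0',\dot x_0)$. Relative to the original $x_0$, it satisfies $\dot x_0^Tx_0'=\dot x_0^Tx_0$ and $\|x_0'\|\ge\|x_0\|$.

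If $\dot x_0\ne0$, then $x_0'$ has the same component along $\dot x_0$ as $x_0$ and an orthogonal component at least as long. After reflecting the trajectory across the line spanned by $\dot x_0$ if necessary, we have $-d^Tx_0'\ge-d^Tx_0$. If $\dot x_0=0$, rotating the trajectory so that $x_0'=-\|x_0'\|d$ gives the same inequality.

For 2), Theorem 1(b) shows that every feasible point of Problem 4 has cost at least $F(\lambda)$ for some $\lambda\ge1$.

For 3), case (i) is Theorem 1(c). In the other cases apply Theorem 1(b). The resulting trajectory costs at most $F(1)$, so $F(\lambda)\le F(1)$. It also gives an element of $\mathcal F_r(\lambda x_0,\lambda\dot x_0)$. Either (ii) or (iii) therefore forces $\lambda=1$. ∎

Since $d$ is arbitrary, part 1) says that the relaxation computes the closed convex hull of the landing footprint exactly. Condition (iii) can be tested by one convex program, because $\lambda^2$ enters (8) and (9) linearly. By (11), the recovery also does not increase the attitude effort $\int\|\dot e\|^2dt$ or the peak slew rate beyond their relaxed values.

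Unlike in [1], a relaxed solution need not itself be a trajectory in $\mathbb R^3$, since $G$ may have rank four. The proof gives the following two-step algorithm:

1) solve Problem 3 or Problem 4;
2) keep the schedule and the vertical motion, and minimize the functional (20) of the Appendix for a small $\epsilon$, with $D$ as in the proof of Theorem 1.

That functional is convex in $\|f\|^2$, $\|\dot f\|^2$, and $\Lambda(f)$, and it is nondecreasing in $\|\dot f\|^2$. By Lemma 1 applied to the three vectors $(x,\dot x,f)$, the second step is another convex program with constraints of the form (6). The proof of Lemma 3 shows that its minimizing curves lie in a plane and that their penalty terms total at most $\epsilon\Omega^2t_f$. Exact trajectories are obtained as limits along a sequence $\epsilon\to0$. All of these statements concern continuous time; discretization error is not analyzed here.

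### A. Throttle as a Variable of the Convex Program

In one variant of the model, the throttle can be optimized within the convex program. Fix $t_f$ and replace $\sigma e$ in (2) by a Lipschitz thrust acceleration $u$. Replace (3) and the fuel limit by

$$0<a_1\le\|u\|\le a_2,\qquad \|\dot u\|\le\Omega\|u\|,\qquad \hat n^Tu\ge\|u\|\cos\theta,\qquad \int\|u\|^2dt\le W,$$

where $\theta(t)\in[\pi/2,\pi]$. The second condition bounds the slew rate and the relative throttle rate together. With $\sigma=1$ and $u$ as the third column of $X$, these constraints become

$$a_1^2\le G_{33}\le a_2^2,\qquad J\le\Omega^2G_{33},\qquad G_{34}\ge\sqrt{G_{33}}\,\cos\theta,\qquad \int G_{33}\,dt\le W .$$

All are convex because $\cos\theta\le0$. The construction in Theorem 1 preserves $G_{33}$ whatever its values. Hence Theorem 1 and part 1) of Theorem 2 hold for this variant with the same proofs.

## IV. EXAMPLES

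Two examples that can be solved by hand show what the relaxation captures and where exactness ends.

Let $\mathcal T$ contain one schedule, with $t_f=3$ and constant $\sigma$. Let $0<\Omega<\pi$ and $Y(t)=\mathbb R^2$. Require an upright attitude at $t=0,1,2,3$, as a sensor might, and put $\theta=\pi$ at other times. The tilt from the vertical is then at most

$$\vartheta(t)=\Omega\operatorname{dist}(t,\mathbb Z).$$

Choose $h_0$ and $\dot h_0$ so that the tilt $\vartheta$ gives $h(3)=\dot h(3)=0$. Any other admissible tilt history gives a larger vertical impulse, so the tilt must equal $\vartheta$. This uses the whole slew rate. The azimuth is therefore a constant horizontal unit vector $\xi_k$ on each interval $(k-1,k)$.

With $b=\sigma\int_0^1\sin\vartheta\,dt$, the horizontal terminal conditions become

$$\dot x_0=-b(\xi_1+\xi_2+\xi_3),\qquad x_0+\tfrac32\dot x_0=b(\xi_3-\xi_1). \tag{15}$$

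By Lemma 1, the same reasoning describes the relaxation, except that the $\xi_k$ lie in $\mathbb R^3$.

*Example 1:* Let $\dot x_0=0$. Three unit vectors with zero sum meet at $120^\circ$ in any dimension. Thus Problems 1 and 3 both have value $\sqrt3\,b$, and no feasible trajectory stays in a vertical plane.

Now average the two direction histories with azimuths $(d,d,-d)$ and $(d,-d,-d)$. The average satisfies the terminal conditions and diverts by $2b$. It belongs to every convex set that contains all histories satisfying (3). Every relaxation of that kind therefore overestimates the divert by a factor of at least $2/\sqrt3$.

*Example 2:* Let $\dot x_0=(\sqrt3\,b,0)$ and $x_0+\tfrac32\dot x_0=(0,\sqrt2\,b)$. Taking inner products in (15) gives

$$\xi_1^T\xi_3=0,\qquad \xi_1^T\xi_2=\xi_2^T\xi_3,\qquad \xi_1^T\xi_2+\xi_2^T\xi_3+\xi_1^T\xi_3=0 .$$

The $\xi_k$ must be orthonormal, which is possible in $\mathbb R^3$ but not in the plane. Thus Problem 4 is feasible and Problem 2 is not, so the pinpoint statements of Theorem 2 need a hypothesis.

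If the data are scaled by $\lambda$, then $\xi_1^T\xi_3=1-\lambda^2$ and $\xi_1^T\xi_2=\xi_2^T\xi_3=\tfrac54(\lambda^2-1)$. The Gram matrix of the $\xi_k$ has rank two at $\lambda=(3\sqrt2+\sqrt3)/5\approx1.195$. A true landing exists there, as Theorem 1(b) predicts.

## V. CONCLUSION

For a given throttle schedule, and within the model of Section II, slew rate and pointing constraints admit a convex relaxation that is always lossless for maximum divert. It is also lossless for pinpoint landing under any one of the conditions in part 3) of Theorem 2. Exactness comes from counting dimensions and sign changes rather than from pointwise maximization of a Hamiltonian, so it is unaffected by the intervals on which these constraints are active. Convexifying the fuel-optimal choice of schedule remains open, as do torque limits, a prescribed initial azimuth, and an active glide slope constraint.

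## APPENDIX

Let $\sigma$ be bounded, measurable, and positive. Put $\psi(t)=(t_f-t,\ t)^T$, and for a scalar function $y$ define

$$M(y)=\int\sigma\psi\,y\,dt\in\mathbb R^2 .$$

For a curve $f$ with components $f_i$, we have $\Lambda(f)=\sum_iM(f_i)M(f_i)^T$.

*Lemma 2:* Let $\mu$ and $\kappa$ be bounded measurable functions, with $\mu$ bounded below by a positive constant. Let $S$ be a symmetric $2\times2$ matrix. For scalar $y,z\in H^1$ define

$$Q(y,z)=\int(\mu\dot y\dot z+\kappa yz)\,dt+M(y)^TSM(z),$$

and let $\mathcal N=\{y:Q(y,z)=0\text{ for all }z\in H^1\}$. Then:

(i) $\dim\mathcal N\le3$;

(ii) if $Q(z,z)\ge0$ for all $z$ and $\dim\mathcal N=3$, then $S\succ0$ and $S_{12}<0$.

*Proof:* If $y\in\mathcal N$, then $\mu\dot y$ is absolutely continuous and

$$\frac{d}{dt}(\mu\dot y)=\kappa y+\sigma\psi^TSM(y),\qquad (\mu\dot y)(0)=(\mu\dot y)(t_f)=0. \tag{16}$$

When $SM(y)=0$, this is a homogeneous linear system in $(y,\mu\dot y)$, so $y$ is determined by $y(0)$. The map $y\mapsto SM(y)$ from $\mathcal N$ to $\mathbb R^2$ thus has a kernel of dimension at most one. This proves (i).

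Under the assumptions of (ii), that map is onto. Hence $S$ is invertible, and there is a nonzero $y_0\in\mathcal N$ with $M(y_0)=0$.

*Step 1: $S$ is positive definite.* By uniqueness for the homogeneous system, $y_0$ and $\mu\dot y_0$ never vanish together. Hence $y_0$ is nonzero at both endpoints, has finitely many zeros, and changes sign at each of them. Near a zero $\tau$, $|y_0(t)|$ is bounded above and below by positive multiples of $|t-\tau|$.

Since $M(y_0)=0$, the function $\sigma y_0$ is orthogonal to all affine functions. It therefore has at least two sign changes; otherwise some affine function would have the same sign as $y_0$ throughout.

Let $I_1,I_2,\dots$ be the consecutive intervals into which the zeros divide $[0,t_f]$. Let $y_i\in H^1$ equal $y_0$ on $I_i$ and zero elsewhere. Integration by parts gives $\int(\mu\dot y_i^2+\kappa y_i^2)\,dt=0$. Since the intervals do not overlap,

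$$Q(z,z)=M(z)^TSM(z)\qquad\text{for all }z\in\operatorname{span}\{y_i\}. \tag{17}$$

Define the centroids

$$t_i=\frac{\int t\sigma y_i\,dt}{\int\sigma y_i\,dt}.$$

Each $t_i$ is interior to $I_i$, and $M(y_i)$ is a nonzero multiple of $\psi(t_i)$. Thus $M(y_1)$ and $M(y_2)$ span $\mathbb R^2$. By (17), $S\succeq0$. Since $S$ is invertible, $S\succ0$.

*Step 2: $y_0$ has exactly two zeros.* Some nonzero combination $z$ of $y_1,y_2,y_3$ has $M(z)=0$. By (17), $Q(z,z)=0$, and so $z\in\mathcal N$ because $Q$ is semidefinite. Hence $z$ solves the homogeneous form of (16). If there were a fourth interval, $z$ would vanish on it and therefore everywhere, a contradiction.

Call the two zeros $\tau_1<\tau_2$. We may assume that $y_0$ has signs $+,-,+$ on $I_1,I_2,I_3$.

*Step 3: $S_{12}$ is negative.* For $i=1,3$ define

$$P_i(t)=\int_0^t\sigma(s)(s-t_i)\,y_0(s)\,ds .$$

Both functions vanish at $0$, and they vanish at $t_f$ because $M(y_0)=0$. By the definition of the centroids, $P_1(\tau_1)=0$ and $P_3(\tau_2)=0$.

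The derivative of $P_1$ has signs $-,+,-,+$ on the four intervals separated by $t_1,\tau_1,\tau_2$. The derivative of $P_3$ has the same signs on the four intervals separated by $\tau_1,\tau_2,t_3$. Hence both functions are negative except at the zeros just listed. Also $P_1=O(|t-\tau_1|^2)$ near $\tau_1$, and $P_3=O(|t-\tau_2|^2)$ near $\tau_2$. Consequently $P_1P_3/(\mu y_0^2)$ is bounded and positive almost everywhere.

Write $t-t_i=\psi(t)^T\ell_i$, where $\ell_i=(-t_i,\ t_f-t_i)^T/t_f$. Choose $y\in\mathcal N$ with $SM(y)=-\ell_1$. From (16) we obtain

$$(\mu\dot y)\,y_0-(\mu\dot y_0)\,y=-P_1, \tag{18}$$

since the two sides have the same derivative and vanish at $0$. Away from $\tau_1$ and $\tau_2$, the ratio $q=y/y_0$ therefore satisfies $\dot q=-P_1/(\mu y_0^2)$, and

$$\frac{d}{dt}(P_3\,q)=\sigma(t-t_3)\,y-\frac{P_1P_3}{\mu y_0^2}. \tag{19}$$

The product $P_3q$ extends continuously across both zeros. At $\tau_1$, equation (18) gives $y(\tau_1)=0$. Writing $y$ and $y_0$ as integrals from $\tau_1$ of the continuous functions $\mu\dot y$ and $\mu\dot y_0$ against $dt/\mu$ shows that $q$ tends to $(\mu\dot y)(\tau_1)/(\mu\dot y_0)(\tau_1)$ from both sides. At $\tau_2$ we have $q=O(|t-\tau_2|^{-1})$, so $P_3q\to0$. The product also vanishes at $0$ and $t_f$.

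Integrating (19) now gives

$$-\ell_3^TS^{-1}\ell_1=\ell_3^TM(y)=\int\frac{P_1P_3}{\mu y_0^2}\,dt>0 .$$

By the formula for the inverse of a $2\times2$ matrix,

$$\psi(t_1)^TS\,\psi(t_3)=t_f^2\,(\det S)\,\ell_3^TS^{-1}\ell_1<0 .$$

The entries of $\psi(t_1)$ and $\psi(t_3)$ are positive, as are $S_{11}$ and $S_{22}$. Hence $S_{12}<0$. ∎

The next lemma replaces a space curve by a plane curve with the same norm and the same speed bound, while controlling its two moments.

*Lemma 3:* Let $\tilde f\in H^1$ take values in $\mathbb R^3$ and satisfy $\|\dot{\tilde f}\|^2\le j$, where $j$ is bounded and measurable. Let $D$ be as in (14). Then there are $f\in H^1$ with values in $\mathbb R^2$ and $s\ge0$ such that

$$\|f(t)\|=\|\tilde f(t)\|\ \ \forall t,\qquad \|\dot f\|^2\le j,\qquad \Lambda(f)=\Lambda(\tilde f)+sD .$$

*Proof:* Let $\mathcal R=\{\Lambda(\tilde f)+sD:s\ge0\}$, which is a closed convex set. Define $\phi(a)=0$ for $a\le0$, $\phi(a)=a^2/2$ for $0\le a\le1$, and $\phi(a)=a-\tfrac12$ for $a\ge1$. This function is convex and continuously differentiable, with $0\le\phi'\le1$.

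For $\epsilon\ge0$ and curves $f\in H^1$ with values in $\mathbb R^4$, put

$$E_\epsilon(f)=\int\Bigl[\bigl(\|f\|^2-\|\tilde f\|^2\bigr)^2+\phi\bigl(\|\dot f\|^2-j\bigr)+\epsilon\|\dot f\|^2\Bigr]dt+\operatorname{dist}^2\bigl(\Lambda(f),\mathcal R\bigr). \tag{20}$$

Since $\phi(a)\ge a-\tfrac12$, the sublevel sets of $E_\epsilon$ are bounded in $H^1$, uniformly in $\epsilon$. The integrand is convex in $\dot f$, and the terms without $\dot f$ are continuous under uniform convergence. Thus $E_\epsilon$ is weakly lower semicontinuous and attains its minimum.

Fix $\epsilon>0$ and a minimizer $f_\epsilon$. Let $\Pi$ be the point of $\mathcal R$ nearest to $\Lambda(f_\epsilon)$, and set

$$\mu=\epsilon+\phi'\bigl(\|\dot f_\epsilon\|^2-j\bigr),\qquad \kappa=2\bigl(\|f_\epsilon\|^2-\|\tilde f\|^2\bigr),\qquad S=2\bigl(\Lambda(f_\epsilon)-\Pi\bigr).$$

The matrix $S$ is the gradient of the squared distance in (20). Since $\Pi+D\in\mathcal R$, the projection inequality gives

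$$\langle S,D\rangle\le0. \tag{21}$$

Define $Q$ and $\mathcal N$ from these data as in Lemma 2. For $\eta\in\mathbb R^4$ and scalar $z\in H^1$, the first variation of $E_\epsilon$ at $f_\epsilon$ in the direction $z\eta$ is $2Q(\eta^Tf_\epsilon,z)$. Differentiation under the integral is valid because $\phi'$ is bounded. Hence

$$\eta^Tf_\epsilon\in\mathcal N\qquad\text{for all }\eta\in\mathbb R^4. \tag{22}$$

By Lemma 2(i), there is a unit vector $\eta$ with $\eta^Tf_\epsilon\equiv0$. Replace $f_\epsilon$ by $f_\epsilon+\sqrt\beta\,z\eta$ with $\beta\ge0$. This adds $\beta z^2$ to $\|f_\epsilon\|^2$, adds $\beta\dot z^2$ to $\|\dot f_\epsilon\|^2$, and adds $\beta M(z)M(z)^T$ to $\Lambda(f_\epsilon)$. The right derivative of $E_\epsilon$ at $\beta=0$ is therefore $Q(z,z)$. By minimality, $Q(z,z)\ge0$ for every $z$.

If $\dim\mathcal N=3$, Lemma 2(ii) gives

$$\langle S,D\rangle=\langle S,D_0\rangle-2\delta S_{12}>0,$$

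which contradicts (21). Hence $\dim\mathcal N\le2$. By (22), $f_\epsilon$ takes its values in a subspace of dimension at most two. Since $E_\epsilon$ is invariant under orthogonal maps, we may assume that $f_\epsilon$ takes its values in $\mathbb R^2$.

Finally, comparison with $\tilde f$, viewed as a curve in $\mathbb R^4$, gives

$$E_0(f_\epsilon)\le E_\epsilon(f_\epsilon)\le E_\epsilon(\tilde f)\le\epsilon\int j\,dt .$$

Along a sequence $\epsilon\to0$, the plane curves $f_\epsilon$ converge weakly in $H^1$ to a plane curve $f$. Lower semicontinuity gives $E_0(f)=0$. The vanishing of the three terms of $E_0$ gives the three conclusions, and the first holds at every $t$ by continuity. ∎
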